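\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\av}{{\sc av}}
\newcommand{\mbf}{{\sc mbf}}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mean}[1]{\langle #1\rangle}
\providecommand{\keywords}[1]{\par\medskip\noindent{\bf Keywords:} #1}

\begin{document}

\title{Approximating Energies by a Weight-Linear Graph Cut: Beating Local Gadgets Requires Weakly Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Energies by a Weight-Linear Graph Cut}
\institute{}
\maketitle

\begin{abstract}
Higher order and multi-label energies are often minimized, exactly or approximately, by replacing each term with a small gadget and computing one minimum cut. Some terms have no exact gadget, but this leaves open that a larger network, built globally, approximates the minimum energy arbitrarily well. We study all networks whose capacities are linear in the weights of the terms. Fix finitely many nonnegative cost functions on a finite label set, and a multiplicative or additive guarantee on the value of the cut. We prove that either a local gadget achieves the guarantee, or, for all large $n$, every such network that achieves it for all energies on $n$ variables has more than $\exp(n^{1/10})$ nodes. Below this size we determine two optimal approximation ratios. For Boolean energies with nonnegative unary terms, Ising terms and the normalized fourth order submodular term of \v Zivn\'y, Cohen and Jeavons, the ratio is exactly $6/5$. For the Potts model with $L$ labels and nonnegative unary costs, it is exactly $(L+1)/3$. All the lower bounds are unconditional.

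\keywords{submodular functions, max-flow/mincut algorithm, gadgets, monotonic Boolean functions, Potts model, lower bounds}
\end{abstract}

\section{Introduction}

Many problems in computer vision and machine learning ask for a labeling that minimizes a weighted sum of terms, each involving a few variables. A popular approach is to build a network whose minimum cut equals or approximates the minimum of this energy. Such a network can be assembled locally, one term at a time, or designed globally. This paper compares the two.

\paragraph{Local constructions:}
Quadratic and cubic submodular functions are represented exactly by cuts \cite{hammer,billionnet,kz}, and so are convex priors on ordered labels \cite{ishikawa}. \v Zivn\'y, Cohen and Jeavons \cite{zcj} showed that a certain submodular function of four variables has no such representation, however many auxiliary variables (\av s) are allowed. Iwamasa \cite{iwamasa} studied local encodings of each variable by several nodes, and proved that in his framework they add only monotone functions on the Boolean domain. Ramalingam, Russell, Ladick\'y and Torr \cite{rrlt} described \av s by monotonic Boolean functions (\mbf s) and gave a linear program that finds the representable function closest to a given term. They also suggested that solvers based on max-flow may never cover all submodular functions.

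\paragraph{Global constructions:}
These negative results do not apply to a network designed as a whole. Its nodes may stand for arbitrary functions of all the variables, one term may contribute arcs everywhere, and no node need correspond to a variable. Without a limit on size, this freedom solves every problem: take a path with one arc for each labeling, whose capacity is the energy of that labeling. The question is what can be done between the two extremes. For example, can networks of size $n^{O(1/\varepsilon)}$ approximate every fourth order submodular energy within a factor $1+\varepsilon$?

\paragraph{Notations:}
Let $\B=\{0,1\}$ and $[n]=\{1,\dots,n\}$, and let $D$ be a set of $L\ge2$ labels. We write $u^+=\max(u,0)$ for a number $u$, and $\mathbf 1\{\cdot\}$ for an indicator. Following \cite{rrlt}, $\F^2$ is the class of quadratic submodular pseudo-Boolean functions. A function $g$ on $\B^k$ is in $\F^k_2$ if $g(x)=\min_z h(x,z)$ for some $h\in\F^2$.

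\begin{definition}
A \emph{template} is a finite list of pairs $(f,\hat f)$ of functions $D^k\to\mathbb R$ with $0\le f\le\hat f$, where $k$ may vary from pair to pair. A \emph{term} $t=(f_t,S_t)$ applies a member of the list to a tuple $S_t$ of distinct variables from $[n]$. For weights $w_t\ge0$ put
\[
\opt(w)=\min_{x\in D^n}\sum_t w_t f_t(x_{S_t}),\qquad
\widehat{\opt}(w)=\min_{x\in D^n}\sum_t w_t \hat f_t(x_{S_t}).
\]
\end{definition}

\begin{definition}\label{def.red}
A \emph{weight-linear reduction} on $n$ variables consists of a node set $P$, which includes a source and a sink, and capacities $c_t(p,q)\ge0$ for every term $t$ and all $p,q\in P$, such that
\begin{equation}\label{eq.red}
\opt(w)\ \le\ \min_z\ \sum_t w_t\sum_{p,q}c_t(p,q)\,z_p(1-z_q)\ \le\ \widehat{\opt}(w)\qquad\forall w\ge0 .
\end{equation}
Here $z\in\B^P$ ranges over the \emph{cuts}, which are $1$ at the source and $0$ at the sink. The \emph{size} of the reduction is $|P|$. We speak of \emph{ratio} $\gamma$ when $\hat f=\gamma f$ for all $f$, and of \emph{additive error} $\varepsilon$ when $\hat f=f+\varepsilon$ for all $f$.
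\end{definition}

Several apparent extensions add nothing. Finite capacities that do not depend on $w$ disappear when $w$ is scaled up. An infinite arc can be given a large capacity in every term. If terms may contribute arbitrary functions in $\F^2$, then \eqref{eq.red} for a single term shows that each contribution is nonnegative, so it is the cut function of its residual network. Finally, networks placed in parallel or in series compute the sum or the minimum of their values. The definition therefore covers the average, or the best, of several cuts that are set up independently of each other.

\subsection{Problem statement and main contributions}

We want the best guarantee that a weight-linear reduction of moderate size can give.

\paragraph{Optimality of gadgets:}
Our main result is Theorem~\ref{th.main}. For every template, either there is a local gadget, with a constant number of nodes per variable and per term, or every weight-linear reduction has more than $\exp(n^{1/10})$ nodes once $n$ is large. The existence of a gadget is a finite-dimensional convex feasibility problem that does not involve $n$. The gadget achieves the same guarantee as the large networks, with no loss in the constant.

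\paragraph{Higher order Boolean energies:}
Consider nonnegative unary terms, Ising terms $|x_i-x_j|$, and nonnegative priors that vanish on constant labelings. Theorem~\ref{th.bool} shows that the optimal ratio below the above size is obtained by replacing each prior with its closest member of $\F^k_2$, where closeness is measured by ratio. The termwise approximation proposed in \cite{rrlt}, with this objective, is therefore optimal in a much wider class of constructions. For the function of \cite{zcj} the optimal ratio is $6/5$. This answers the question above in the negative for weight-linear networks.

\paragraph{The Potts model:}
With $L$ labels and arbitrary nonnegative unary costs, the optimal ratio below the above size is $(L+1)/3$ (Theorem~\ref{th.potts}). It is attained by averaging Ishikawa's network \cite{ishikawa} over all orders of the labels. The $\alpha$-expansion algorithm, which builds each network from the previous cut, has ratio $2$ \cite{bvz}. For $L\ge6$, no weight-linear network of polynomial size matches it.

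\subsection{Limitations of current approaches and scope}

\paragraph{Optimal gadgets:}
Trevisan et al.\ \cite{tssw} found optimal gadgets by linear programming, and Cohen, Cooper and Jeavons \cite{ccj} characterized exact expressibility in a related way. As in \cite{zcj,iwamasa,rrlt}, locality is assumed there. Here it is derived from a bound on size.

\paragraph{Extended formulations:}
Chan et al.\ \cite{clrs} and Kothari, Meka and Raghavendra \cite{kmr} showed that small linear programs for constraint satisfaction are no stronger than Sherali--Adams relaxations. Our theorem has a similar form, and we take from \cite{clrs} the idea of planting a small instance at random and applying an entropy bound. Lower bounds for linear programs cannot give our results. Sums of submodular terms of bounded order have exact linear programs of polynomial size \cite{tz}, and the Potts model has one with ratio $2$ \cite{kt}. Fiorini and Pashkovich \cite{fp} proved exponential lower bounds for exact formulations by uncapacitated flows. In their model the weights act as arc costs rather than capacities.

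\paragraph{What is not covered:}
Some restriction on how the network is computed is necessary, because max-flow is P-complete \cite{gss} and can simulate any polynomial-time solver. Our restriction is linearity in the weights, and our guarantee concerns the value of the cut. Adaptive sequences of cuts are outside the model, and they do minimize sums of submodular terms of bounded order \cite{axiotis}. We also require \eqref{eq.red} for all weightings of all tuples of variables. We claim no lower bound for a prescribed sparse graph.

\section{Preliminaries}

A gadget for a term on $k$ variables has one node for each subset of $D^k$. Its admissible cuts are \mbf s of these subsets.

\begin{definition}
A \emph{$k$-state} is a map $Z:2^{D^k}\to\B$ such that $Z(\emptyset)=0$, $Z(D^k)=1$, and $Z(A)\le Z(B)$ whenever $A\subseteq B$. Its $i$th \emph{marginal} is the $1$-state $Z_i(A)=Z(\{x:x_i\in A\})$. A labeling $a\in D^k$ gives the state $Z^a(A)=\mathbf 1\{a\in A\}$.
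\end{definition}

If $\pi_1,\dots,\pi_k$ are distributions on $D$, then $f(\pi_1,\dots,\pi_k)$ denotes the mean of $f$ on independent samples from them. A \emph{decoder} is a map $\delta$ from $1$-states to distributions on $D$.

\begin{definition}\label{def.gadget}
A \emph{gadget} for a template consists of a finitely supported random decoder $\delta$ and, for each $f$, capacities $c_f(A,B)\ge0$ indexed by the pairs $A,B\subseteq D^k$ with $A\not\subseteq B$. Writing
\[
\cost_f(Z)=\sum_{A,B}c_f(A,B)\,Z(A)\,(1-Z(B)),
\]
we require
\begin{align}
\cost_f(Z^a)&\le \hat f(a)&&\text{for all }a\in D^k,\label{eq.C}\\
\cost_f(Z)&\ge \E_\delta\, f(\delta(Z_1),\dots,\delta(Z_k))&&\text{for all $k$-states }Z.\label{eq.S}
\end{align}
\end{definition}

This combines the canonical gadgets of \cite{tssw} with a variant of the fractional homomorphisms of \cite{tz}.

The vector of right-hand sides of \eqref{eq.S} ranges over the convex hull $\mathcal D$ of the vectors $\big(f(\delta(Z_1),\dots,\delta(Z_k))\big)_{f,Z}$. The set of decoders is compact, so $\mathcal D$ is compact. Condition \eqref{eq.C} bounds every capacity, since each $A\setminus B$ is nonempty. Hence, for fixed functions $f$, the set of upper bounds $\hat f$ that admit a gadget is closed.

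\begin{lemma}\label{lem.easy}
If a template with arities at most $k$ has a gadget, then it has weight-linear reductions of size $O(n^k)$. For an energy with $r$ nonzero weights, only $O(n+r)$ nodes are needed.
\end{lemma}
\begin{proof}
Create a node $(v,A)$ for each variable $v$ and each $A\subseteq D$. For each term, create a copy of its gadget, and identify the node $\{x:x_i\in A\}$ with $(v,A)$, where $v$ is the $i$th variable of the term. Identify empty sets with the sink and full sets with the source. In each copy add an infinite arc from $A$ to $B$ whenever $A\subseteq B$.

A finite cut assigns states to the terms, with equal marginals at shared variables. Draw $\delta$, and label the variables independently according to the decoded marginals. By \eqref{eq.S}, the expected energy is at most the value of the cut. This gives the first inequality in \eqref{eq.red}. The second follows from \eqref{eq.C}. Copies of weight zero can be omitted.\qed
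\end{proof}

For the converse, we first attach a function of the labeling to each node of an arbitrary reduction.

\begin{lemma}\label{lem.lift}
In a weight-linear reduction one can associate with every node $p$ a function $p:D^n\to[0,1]$, equal to $1$ for the source and $0$ for the sink, such that
\begin{equation}\label{eq.lift}
\sum_{p,q}c_t(p,q)\,(p(x)-q(x))^+\le\hat f_t(x_{S_t})\qquad\forall t,\ \forall x .
\end{equation}
\end{lemma}
\begin{proof}
Fix $x$ and let $h_t(z)=\sum_{p,q}c_t(p,q)z_p(1-z_q)$. By \eqref{eq.red}, for every $w\ge0$ some cut satisfies $\sum_tw_t(h_t(z)-\hat f_t(x_{S_t}))\le0$. The minimax theorem gives a random cut $z$ with $\E h_t(z)\le\hat f_t(x_{S_t})$ for all $t$. Put $p(x)=\E z_p$, and use $(p(x)-q(x))^+\le\E\,z_p(1-z_q)$.\qed
\end{proof}

\section{Auxiliary variables as local functions}\label{sec.local}

We will plant a small energy on randomly chosen variables and average the functions of Lemma~\ref{lem.lift} over the others. A node used by a term then depends only weakly on the planted variables outside that term. This is not enough to make the node local. The dependence may be polynomially small, while the cost of the term is carried by arcs whose endpoints differ by a far smaller amount. We therefore replace the average by a randomized estimate with two properties. It hardly increases the cost of any arc, and it is usually \emph{exactly} unchanged when a few more random variables are fixed.

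Throughout this section, $P$ is a nonempty indexed family of functions $D^n\to[0,1]$, and
\begin{equation}\label{eq.par}
\begin{gathered}
\lambda=n^{1/10},\qquad |P|\le e^{\lambda},\qquad J=\lceil5\lambda\rceil,\qquad r_j=2^{-j}\quad(0\le j\le J),\\
\theta=r_J,\qquad \alpha=\lambda^{-9/4},\qquad \mu=\lambda^{-3},\qquad \eta=2\mu/\alpha .
\end{gathered}
\end{equation}
Note that $\eta\to0$ and $|P|^2\theta\le e^{-\lambda}$. The number $m$ of planted variables is fixed, $n$ is large, and implied constants depend only on $m$ and $L$.

A \emph{restriction} $\rho$ is a labeling of some of the variables. We write $\mean{\varphi}_\rho$ for the mean of $\varphi$ over all labelings that extend $\rho$, and $\mean\varphi$ for the mean over $D^n$. Juxtaposition denotes the union of restrictions on disjoint sets of variables. Put
\[
d_\rho(p,q)=\mean{|p-q|}_\rho,\qquad N_\rho(p,R)=\{q\in P:d_\rho(p,q)\le R\}.
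\]

\begin{lemma}\label{lem.conc}
There is $\beta=O(\lambda^{-9/2})$ with the following property. Let $X$ be a set of at least $n/2$ variables not fixed by $\rho$, and let $U$ be a uniformly random subset of $X$ of size $u\le m$. For every $\varphi:D^n\to[-2,2]$,
\[
\E_U\max_{\sigma\in D^U}\big|\mean\varphi_{\rho\sigma}-\mean\varphi_\rho\big|\le\beta\,\big(\mean{|\varphi|}_\rho+\theta\big).
\]
\end{lemma}
\begin{proof}
By treating positive and negative parts separately, we may assume $\varphi\ge0$. Let $\nu$ be the distribution on extensions of $\rho$ that is proportional to $\varphi+\theta$. Its relative entropy with respect to the uniform distribution is at most $\ln(3/\theta)=O(\lambda)$. Shearer's inequality $\E_U H(x_U)\ge(u/|X|)H(x_X)$ shows that the marginal $\nu_U$ has expected relative entropy $O(\lambda/n)=O(\lambda^{-9})$. By the inequalities of Pinsker and Jensen, $\E_U\max_\sigma|\nu_U(\sigma)-L^{-u}|=O(\lambda^{-9/2})$. Finally,
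\[
\mean\varphi_{\rho\sigma}-\mean\varphi_\rho=(L^u\nu_U(\sigma)-1)\,(\mean\varphi_\rho+\theta),
\]
which gives the claim.\qed
\end{proof}

\subsection{A stable estimate of the mean}

The construction uses the random partitions of Calinescu, Karloff and Rabani \cite{ckr} at all scales, as in \cite{frt,ln}. It combines them with rounding to a randomly shifted grid, a known way of making an estimate reproducible \cite{ilps}.

Make the following independent choices once, and use them for all restrictions: a uniformly random order of $P$; for each $j$, a radius $R_j$ uniform in $[r_j,2r_j]$; and for each $j$, a uniformly shifted grid in $\mathbb R$ with spacing $\mu r_j$. We call these choices the \emph{seed}. Let $\lfloor\cdot\rfloor_j$ denote rounding down to the $j$th grid.

\begin{definition}
The $j$th \emph{leader} $\ell_j(p)$ of $p$ under $\rho$ is the first element of $N_\rho(p,R_j)$. With $\ell_{-1}(p)=0$, put
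\[
W_\rho(p)=\sum_{j=0}^J\big\lfloor\mean{\ell_j(p)-\ell_{j-1}(p)}_\rho\big\rfloor_j .
\]
The node $p$ is \emph{padded} under $\rho$ if, for every $j$, the two sets $N_\rho(p,R_j\pm\alpha r_j)$ have the same first element.
\end{definition}

Two intersecting sets $N,N'\subseteq P$ have different first elements with probability
\begin{equation}\label{eq.first}
1-\frac{|N\cap N'|}{|N\cup N'|}\ \le\ \ln\frac{|N|}{|N\cap N'|}+\ln\frac{|N'|}{|N\cap N'|}.
\end{equation}
The function $R\mapsto\ln|N_\rho(p,R)|$ takes values in $[0,\lambda]$. Integrating over $R_j$ and cancelling the common range of the two integrals gives
\begin{equation}\label{eq.shell}
\E\ln\frac{|N_\rho(p,R_j+\alpha r_j)|}{|N_\rho(p,R_j-\alpha r_j)|}\le2\alpha\lambda .
\end{equation}
Hence, for fixed $p$ and $\rho$,
\begin{equation}\label{eq.pad}
\Pr[p\text{ is not padded under }\rho]\le2\alpha\lambda(J+1)=O(\lambda^{-1/4}).
\end{equation}

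\begin{lemma}\label{lem.lip}
There is a function $V_\rho:P\to\mathbb R$, determined by $\rho$ and the seed, that equals $W_\rho$ on padded nodes and satisfies, for all $p,q\in P$,
\begin{align}
|V_\rho(p)-\mean p_\rho|&<3\mu,\label{eq.near}\\
V_\rho(p)-V_\rho(q)&\le(1+\eta)\,\mean{(p-q)^+}_\rho+4\theta .\label{eq.lip}
\end{align}
\end{lemma}
\begin{proof}
By telescoping, $W_\rho(p)=\mean{\ell_J(p)}_\rho+e(p)$, where $e(p)$ is the sum of the rounding errors. The $j$th error lies in $[-\mu r_j,0]$, so $e(p)\in[-2\mu,0]$.

Suppose that $p$ is padded and $d_\rho(p,q)\le\alpha r_j$. Then $N_\rho(q,R_j)$ lies between the two sets $N_\rho(p,R_j\pm\alpha r_j)$, so $\ell_j(q)=\ell_j(p)$. The same holds at level $j-1$, so the $j$th errors of $p$ and $q$ agree. Therefore, for padded $p$ and any $q$,
\[
|e(p)-e(q)|\le\sum_{j:\ \alpha r_j<d_\rho(p,q)}\mu r_j\le\eta\,d_\rho(p,q).
\]
Let $\tilde e(p)$ be the minimum of $e(q)+\eta d_\rho(p,q)$ over padded $q$, truncated to $[-2\mu,0]$. If no node is padded, take $\tilde e=0$. This is McShane's extension: it is $\eta$-Lipschitz for $d_\rho$ and equals $e$ on padded nodes.

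Put $V_\rho(p)=\mean{\ell_J(p)}_\rho+\tilde e(p)$. Since $d_\rho(p,\ell_J(p))\le2\theta<\mu$, we obtain \eqref{eq.near}. We also obtain
\[
V_\rho(p)-V_\rho(q)\le\mean{p-q}_\rho+\eta\mean{|p-q|}_\rho+4\theta ,
\]
which implies \eqref{eq.lip} because $\eta\le1$.\qed
\end{proof}

\subsection{Planting}

Independently of the seed, choose a uniformly random injection $\iota:[m]\to[n]$ and a uniformly random $s\in\{0,\dots,\lfloor n/4\rfloor-1\}$. Let $\rho$ give independent uniform labels to $s$ uniformly chosen variables outside the image of $\iota$. For $\tau\in D^m$, let $\rho\tau$ be the extension of $\rho$ that gives the label $\tau_i$ to $\iota(i)$.

\begin{definition}
Let $S$ be a tuple of distinct elements of $[m]$. A node $p$ is \emph{$S$-local} if $V_{\rho\tau}(p)$, as a function of $\tau$, depends only on $\tau_S$.
\end{definition}

An arc will matter in proportion to its cost under $\rho$, so we need a weighted bound on the probability that a node is not local.

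\begin{lemma}\label{lem.local}
Condition on any value of $\iota(S)$. For every node $p$ and every $\varphi:D^n\to[0,1]$,
\[
\E\big[(\mean\varphi_\rho+\theta)\,\mathbf 1\{p\text{ is not $S$-local}\}\big]\le O(\lambda^{-1/4})\,(\mean\varphi+\theta).
\]
\end{lemma}
\begin{proof}
Put $\psi=\varphi+\theta$ and $u=m-|S|$. Draw $x\in D^n$ with probability proportional to $\psi(x)$, and independently order the variables outside $\iota(S)$ at random. Let $\rho_i$ label the first $i$ of them as in $x$. Take $\rho=\rho_s$, and let the next $u$ variables, which form a set $U$, be the remaining planted variables. This reweights the original experiment by the factor $\mean\psi_\rho/\mean\psi$. It therefore suffices to show that, in the new experiment, $p$ fails to be $S$-local with probability $O(\lambda^{-1/4})$.

Given $\rho_s$ and the seed, $U$ is a uniformly random $u$-subset of a set of at least $n/2$ variables. Thus Lemma~\ref{lem.conc} applies. Fix a labeling $a$ of $\iota(S)$, unrelated to $x$. We first compare the restrictions $\rho_sa$ and $\rho_{s+u}a$.

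\paragraph{The leaders:}
Fix $j$, and put $N_i=N_{\rho_ia}(p,R_j)$ and $N^-=N_{\rho_sa}(p,R_j-\alpha r_j)$. A node $q\in N^-$ is missing from $N_{s+u}$ only if its distance from $p$ grows by more than $\alpha r_j$. By Lemma~\ref{lem.conc} for $|p-q|$ and Markov's inequality, this has conditional probability at most $3\beta/\alpha$.

Let $y$ be the fraction of $N^-$ that is missing from $N_{s+u}$. The node $p$ is never missing, so $1-y\ge e^{-\lambda}$, and hence $-\ln(1-y)\le2\lambda y$. Together with \eqref{eq.shell}, this gives
\begin{equation}\label{eq.out}
\E\ln\frac{|N_s|}{|N_s\cap N_{s+u}|}\le\E\ln\frac{|N_s|}{|N^-|}+2\lambda\,\E y
\le2\alpha\lambda+\frac{6\lambda\beta}{\alpha}=O(\lambda^{-5/4}).
\end{equation}
The numbers $\ln|N_i|$ lie in $[0,\lambda]$ and do not depend on $s$. Averaging over $s$ and telescoping gives
\[
\E\ln\frac{|N_{s+u}|}{|N_s|}\le\frac{u\lambda}{\lfloor n/4\rfloor}=O(\lambda^{-9}).
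\]
Adding this to \eqref{eq.out} shows that $\E\ln(|N_{s+u}|/|N_s\cap N_{s+u}|)=O(\lambda^{-5/4})$. The sets $N_i$ do not depend on the order of $P$. By \eqref{eq.first}, the $j$th leader therefore changes with probability $O(\lambda^{-5/4})$. So some leader changes with probability $O(\lambda^{-1/4})$.

\paragraph{The rounding:}
Let $\varphi_j=\ell_j(p)-\ell_{j-1}(p)$, with leaders taken under $\rho_sa$. Then $\mean{|\varphi_j|}_{\rho_sa}\le6r_j$. By Lemma~\ref{lem.conc}, the means of $\varphi_j$ under the two restrictions differ by at most $7\beta r_j$ in expectation. The shift of the grid is independent of both means, so they are rounded differently with probability at most $7\beta/\mu=O(\lambda^{-3/2})$. Summing over $j$ and adding the bound for the leaders, we get
\begin{equation}\label{eq.stable}
\Pr\big[W_{\rho_{s+u}a}(p)\ne W_{\rho_sa}(p)\big]=O(\lambda^{-1/4}).
\end{equation}

\paragraph{All labelings:}
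So far $U$ has been labeled by $x_U$. Given $\rho$, $U$ and the seed, the probability that $x_U=\sigma$ is $L^{-u}\mean\psi_{\rho\sigma}/\mean\psi_\rho$. Since $\psi\ge\theta$, Lemma~\ref{lem.conc} shows that these probabilities are all at least $L^{-u}/2$, except on an event of probability at most $4\beta$. The probability that $W_{\rho a\sigma}(p)\ne W_{\rho a}(p)$ for \emph{some} $\sigma$ is therefore at most $4\beta$ plus $2L^u$ times the probability in \eqref{eq.stable}.

Now take a union bound over $a$, and apply \eqref{eq.pad} to the $L^m$ restrictions $\rho a\sigma$, which are independent of the seed. With probability $1-O(\lambda^{-1/4})$,
\[
V_{\rho a\sigma}(p)=W_{\rho a\sigma}(p)=W_{\rho a}(p)\qquad\text{for all }a,\sigma .
\]
In this event $p$ is $S$-local.\qed
\end{proof}

\section{Transforming a network to a gadget}

A sketch of the transformation is as follows. Thresholding $V$ turns each node into a subset of $D^m$, and turns local nodes into nodes of a gadget. Merging nodes cannot lower a minimum cut, so the averaged gadget is almost sound on the planted energy. A limit removes the error, and duality provides the decoder.

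An \emph{instance} $I$ is a nonempty finite list of terms with positive weights, and $\opt(I)$ is its minimum energy. It is \emph{simple} if any two terms in the list share at most one variable. A family of states $Z_t$, one for each term, is \emph{consistent} if the marginals agree at shared variables. For capacities $c=(c_f)$ as in Definition~\ref{def.gadget}, put
\[
\val_c(I)=\min_{(Z_t)\text{ consistent}}\ \sum_tw_t\cost_{f_t}(Z_t).
\]
This is a continuous function of $c$.

\begin{lemma}\label{lem.cap}
Suppose that a template has weight-linear reductions of size at most $\exp(n^{1/10})$ for infinitely many $n$. Then there are capacities $c$ that satisfy \eqref{eq.C} and have $\val_c(I)\ge\opt(I)$ for every simple instance $I$.
\end{lemma}
\begin{proof}
The capacities satisfying \eqref{eq.C} form a compact set, and each instance imposes a closed condition. It therefore suffices to treat finitely many simple instances. Place them all on a common variable set $[m]$, with $m$ at least the largest arity. Choose $M>0$ with $Mw_t\ge\opt(I)$ for every term of each of these instances $I$. All $o(1)$ terms below refer to $n\to\infty$ with these data fixed.

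Take a reduction of the assumed size, and apply Section~\ref{sec.local} to the functions of Lemma~\ref{lem.lift}. For a term $t$ on $[m]$, let $\iota t$ be its image on $[n]$, and put
\[
\bar c_t(p,q)=\min\{c_{\iota t}(p,q),M\}.
\]
For each of our instances and every cut $z$,
\begin{equation}\label{eq.capped}
\sum_{t\in I}w_t\sum_{p,q}\bar c_t(p,q)\,z_p(1-z_q)\ge\opt(I).
\end{equation}
Indeed, if a truncated arc is cut, this follows from the choice of $M$. Otherwise it follows from \eqref{eq.red}. Truncation also ensures that $\theta\sum_{p,q}\bar c_t(p,q)\le M|P|^2\theta=o(1)$.

Choose an independent threshold $\xi$ uniformly in $[3\mu,1-3\mu]$, and put
\[
A_p=\{\tau\in D^m:V_{\rho\tau}(p)\ge\xi\}.
\]
By \eqref{eq.near}, the source receives $D^m$ and the sink receives $\emptyset$. By \eqref{eq.lip},
\begin{equation}\label{eq.thr}
\Pr_\xi[\tau\in A_p\setminus A_q]\le(1+o(1))\big(\mean{(p-q)^+}_{\rho\tau}+4\theta\big).
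\end{equation}
For a term $t=(f,S)$ and $A\subseteq D^k$, let $A^S=\{\tau\in D^m:\tau_S\in A\}$. Define
\[
c^{(n)}_f(A,B)=\E\sum_{p,q}\bar c_t(p,q)\,\mathbf 1\{A_p=A^S,\ A_q=B^S\}\qquad(A\not\subseteq B).
\]
The experiment is invariant under permutations of $[m]$, so these numbers do not depend on $S$. Write $\cost^{(n)}_f$ for the resulting cost.

\paragraph{Upper bound:}
Given $a\in D^k$, fix $\tau$ with $\tau_S=a$. By \eqref{eq.thr}, and by \eqref{eq.lift} averaged over the extensions of $\rho\tau$,
\begin{equation}\label{eq.up}
\cost^{(n)}_f(Z^a)\le\E\sum_{p,q}\bar c_t(p,q)\,\mathbf 1\{\tau\in A_p\setminus A_q\}\le\hat f(a)+o(1).
\end{equation}

\paragraph{Lower bound:}
Let $(Z_t)$ be a consistent family for one of our instances $I$. For $C\subseteq D^m$, put $Z^*(C)=1$ if $C$ contains some set $A^{S_t}$ with $Z_t(A)=1$, and put $Z^*(C)=0$ otherwise. Then $Z^*$ is an $m$-state. We claim that $Z^*(A^{S_t})=Z_t(A)$ for all $t$ and $A$.

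To see this, suppose that $B^{S_{t'}}\subseteq A^{S_t}$ and $Z_{t'}(B)=1$. We must show that $Z_t(A)=1$. If $t=t'$, this is monotonicity. If the two terms share no variable, then $A$ is the full set, because $B\ne\emptyset$. Otherwise they share exactly one variable $v$. Let $B_0\subseteq D$ be the projection of $B$ to $v$. By monotonicity of $Z_{t'}$, the common marginal at $v$ has value $1$ on $B_0$. Moreover, $A$ contains every labeling of $S_t$ whose label at $v$ is in $B_0$. Hence $Z_t(A)=1$, and the claim holds.

Apply \eqref{eq.capped} to the cut $z_p=Z^*(A_p)$ and take expectations. An arc is cut only if $A_p\not\subseteq A_q$. By the claim, the arcs of $t$ with two $S_t$-local endpoints contribute at most $\cost^{(n)}_{f_t}(Z_t)$. Summing \eqref{eq.thr} over $\tau$ shows that the other arcs of $t$ contribute at most
\[
8L^m\,\E\sum_{p,q}\bar c_t(p,q)\big(\mean{(p-q)^+}_\rho+\theta\big)\,\mathbf 1\{p\text{ or }q\text{ is not $S_t$-local}\}.
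\]
Conditioning on $\iota(S_t)$ fixes $\bar c_t$. Apply Lemma~\ref{lem.local} to each endpoint with $\varphi=(p-q)^+$, and then apply \eqref{eq.lift}. The last expression is then at most $O(\lambda^{-1/4})(\max\hat f_t+o(1))=o(1)$. Thus
\[
\val_{c^{(n)}}(I)\ge\opt(I)-o(1).
\]
By \eqref{eq.up} the vectors $c^{(n)}$ are bounded. Any limit point satisfies \eqref{eq.C} and the required inequality for each of our instances.\qed
\end{proof}

The next step is a standard random sparsification, in the manner of Feder and Vardi \cite{fv}.

\begin{lemma}\label{lem.dec}
If $\val_c(I)\ge\opt(I)$ for all simple instances, then some finitely supported random decoder satisfies \eqref{eq.S}.
\end{lemma}
\begin{proof}
Suppose not. Then no point of the compact convex set $\mathcal D$ lies coordinatewise below $(\cost_f(Z))_{f,Z}$. By separation there are weights $w_{f,Z}\ge0$ and $\varepsilon>0$ such that every decoder $\delta$ satisfies
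\begin{equation}\label{eq.sep}
\sum_{f,Z}w_{f,Z}\,f(\delta(Z_1),\dots,\delta(Z_k))\ge v+3\varepsilon,
\qquad\text{where }v=\sum_{f,Z}w_{f,Z}\cost_f(Z).
\end{equation}
Create a variable $(\zeta,i)$ for each $1$-state $\zeta$ and each $i\in[b]$. For each pair $(f,Z)$ of positive weight, create $Kb$ terms of weight $w_{f,Z}/(Kb)$. Each applies $f$ to $((Z_1,i_1),\dots,(Z_k,i_k))$, with independent uniform indices.

A labeling of the variables defines a decoder: $\delta(\zeta)$ is the empirical distribution of the labels of the variables $(\zeta,i)$. The expected energy of this labeling is the left-hand side of \eqref{eq.sep}. By Hoeffding's inequality, its energy is below $v+2\varepsilon$ with probability $\exp(-\Omega(Kb))$. There are $\exp(O(b))$ labelings. So for a large constant $K$, all labelings have energy at least $v+2\varepsilon$, with probability tending to $1$ as $b\to\infty$.

The expected number of terms that repeat a variable, or share two variables with another term, is bounded independently of $b$. Their total weight therefore tends to zero in probability. Deleting them gives, for large $b$, a simple instance $I$ with $\opt(I)\ge v+\varepsilon$. On the other hand, giving the state $Z$ to every term created for $(f,Z)$ is consistent. Hence $\val_c(I)\le v$, a contradiction.\qed
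\end{proof}

\begin{theorem}\label{th.main}
For every template, exactly one of the following holds.
\begin{enumerate}
\item The template has a gadget, and has weight-linear reductions of polynomial size.
\item For all sufficiently large $n$, every weight-linear reduction on $n$ variables has more than $\exp(n^{1/10})$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
The two statements exclude each other. If the second fails, Lemmas~\ref{lem.cap} and~\ref{lem.dec} give a gadget, and Lemma~\ref{lem.easy} gives the reductions.\qed
\end{proof}

\section{Tight bounds: Boolean priors and the Potts model}

For $R\subseteq D^2$, let $\diag R=\{a:(a,a)\in R\}$.

\begin{lemma}\label{lem.det}
Suppose that a template contains $f(x,y)=\mathbf 1\{x\ne y\}$ with $\hat f(a,a)=0$ for all $a$. In every gadget, $c_f(R,R')>0$ implies $\diag R\subseteq\diag R'$, and almost surely every $\delta(\zeta)$ is a single label.
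\end{lemma}
\begin{proof}
The first claim is \eqref{eq.C} at the labelings $(a,a)$. It follows that the state $Z(R)=\zeta(\diag R)$ has cost zero. Both of its marginals are $\zeta$. By \eqref{eq.S}, two independent samples from $\delta(\zeta)$ agree almost surely.\qed
\end{proof}

For such templates only finitely many decoders can occur, so \eqref{eq.C} and \eqref{eq.S} form a finite linear program.

\subsection{Higher order Boolean energies}

Call a function on $\B^k$ \emph{normalized} if it is nonnegative and vanishes at the constant labelings $\mathbf 0$ and $\mathbf 1$. Every submodular function can be normalized by adding an affine function.

\begin{theorem}\label{th.bool}
Let $\Gamma$ consist of $x$, $1-x$, $|x-y|$ and finitely many normalized functions, and let $\gamma\ge1$.
\begin{enumerate}
\item If every $f\in\Gamma$, of arity $k$, has some $g\in\F^k_2$ with $f\le g\le\gamma f$, then $\Gamma$ has weight-linear reductions of ratio $\gamma$ and polynomial size.
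\item Otherwise, for all large $n$, every weight-linear reduction of ratio $\gamma$ has more than $\exp(n^{1/10})$ nodes.
\item If some $f\in\Gamma$ is not in $\F^k_2$, then the same lower bound holds for some additive error $\varepsilon>0$ that depends only on $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, replace each term by a representation of $g$ with its own \av s. For the second, by Theorem~\ref{th.main} it suffices to construct the functions $g$ from a gadget of ratio $\gamma$. The unary functions are their own approximations, so let $f$ be normalized.

Identify a $1$-state $\zeta$ with the pair $(x,y)=(\zeta(\{1\}),\,1-\zeta(\{0\}))$. The label $a$ corresponds to $(a,a)$. By Lemma~\ref{lem.det}, $\delta$ is a random map $\B^2\to\B$. Conditions \eqref{eq.C} and \eqref{eq.S} for the unary terms give $\delta(a,a)=a$. Thus $\delta(x,y)$ is one of the four maps $x$, $y$, $x\wedge y$ and $x\vee y$.

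For $x,y\in\B^k$, let $H(x,y)$ be the least value of $\cost_f$ on a state with marginals $(x_i,y_i)$. Such a state exists, because the $2k$ half-cubes of $\B^k$ form an antichain. Monotonicity of the state can be enforced by large quadratic submodular penalties. So $H$, as a function of $(x,\mathbf 1-y)$, is in $\F_2^{2k}$, and in particular is submodular in these variables. Put
\[
g(x)=\tfrac12\big(H(x,\mathbf 0)+H(\mathbf 0,x)+H(x,\mathbf 1)+H(\mathbf 1,x)\big).
\]
Fixing variables preserves $\F^2$, and so does complementing all variables. Hence $g\in\F^k_2$.

By \eqref{eq.C}, $H(\mathbf 0,\mathbf 0)=H(\mathbf 1,\mathbf 1)=0$. For $\mathbf b\in\{\mathbf 0,\mathbf 1\}$, submodularity gives
\[
H(x,\mathbf b)+H(\mathbf b,x)\le H(x,x)+H(\mathbf b,\mathbf b)\le\gamma f(x).
\]
So $g\le\gamma f$. Each of the four possible decoders sends two of the four pairs in the definition of $g$ to $x$. By \eqref{eq.S}, $g\ge f$.

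For the third part, the case $\gamma=1$ shows that there is no gadget with $\hat f=f$. The set of upper bounds that admit a gadget is closed, so there is none with $\hat f=f+\varepsilon$ for some $\varepsilon>0$. Apply Theorem~\ref{th.main}.\qed
\end{proof}

Let $f_*:\B^4\to\mathbb R$ be $0$ on the two constant labelings, $2$ at $(1,1,0,0)$, and $1$ elsewhere. Up to a constant, this is the non-representable submodular function of \cite{zcj}. Up to a linear function, it belongs to the group $\mathcal G_{10}$ of \cite{rrlt}.

\begin{corollary}\label{cor.65}
Energies built from $x$, $1-x$, $|x-y|$ and $f_*$ have weight-linear reductions of ratio $6/5$ and polynomial size. For every $\gamma<6/5$ and all large $n$, a weight-linear reduction of ratio $\gamma$ has more than $\exp(n^{1/10})$ nodes.
\end{corollary}
\begin{proof}
Write labelings as sets. By \cite{zcj}, the polynomial coefficients of every $g\in\F^4_2$ satisfy $a_{12}+a_{34}+a_{134}+a_{234}\le0$. (This can also be checked on the generators $\mathcal G_1,\dots,\mathcal G_9$ of $\F^4_2$ listed in \cite{rrlt}.) In terms of values, the inequality reads
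\[
g(12)+g(3)+g(4)+g(134)+g(234)\le g(13)+g(14)+g(23)+g(24)+g(34).
\]
If $f_*\le g\le\gamma f_*$, it gives $6\le5\gamma$. Conversely, define $g$ by
\begin{align*}
5g(x)={}&3x_1+3x_2+x_3+x_4+2(x_1\vee x_3\vee x_4)+2(x_2\vee x_3\vee x_4)\\
&-2(x_1+x_2+x_1x_2)(x_3+x_4).
\end{align*}
This function is cubic and submodular, so it is in $\F^4_2$ \cite{billionnet}. It equals $6/5$ on the five pairs other than $12$, and equals $f_*$ elsewhere. Apply Theorem~\ref{th.bool}.\qed
\end{proof}

\subsection{The Potts model}

The Potts model has the pairwise term $\mathbf 1\{x\ne y\}$ and the unary terms $\mathbf 1\{x=a\}$ for $a\in D$. The latter generate all nonnegative unary costs. The last step of the following proof is an isoperimetric inequality for Sperner-type labelings of a simplex. It is related to those of Mirzakhani and Vondr\'ak \cite{mv}.

\begin{theorem}\label{th.potts}
Fix $L\ge2$. The Potts model with $L$ labels has weight-linear reductions of ratio $(L+1)/3$ and size $O(n)$. For every $\gamma<(L+1)/3$ and all large $n$, a weight-linear reduction of ratio $\gamma$ has more than $\exp(n^{1/10})$ nodes.
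\end{theorem}
\begin{proof}
For a bijection $\pi:D\to[L]$, replace the pairwise term by $|\pi(x)-\pi(y)|$. This does not lower any cost. The minimum of the new energy is computed by Ishikawa's network \cite{ishikawa}, which is weight-linear and has $O(Ln)$ nodes. Place the $L!$ networks in parallel, each scaled by $1/L!$. For $a\ne b$, the mean of $|\pi(a)-\pi(b)|$ is $(L+1)/3$. Evaluating all the new energies at one optimal Potts labeling proves the upper bound.

For the lower bound, take a gadget of ratio $\gamma$. By Theorem~\ref{th.main}, it suffices to show that $\gamma\ge(L+1)/3$. Let $\bar\delta_a(\zeta)$ be the probability that $\zeta$ is decoded to the label $a$.

\paragraph{Unary terms:}
By \eqref{eq.C}, an arc $(A,B)$ of positive capacity for $\mathbf 1\{x=a\}$ has $A\setminus\{a\}\subseteq B$. If $\zeta(A)=\zeta(A\setminus\{a\})$ for all $A$, then $\zeta$ cuts no such arc. In that case \eqref{eq.S} gives $\bar\delta_a(\zeta)=0$.

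\paragraph{The pairwise term:}
For $\emptyset\ne A\subsetneq D$, let $\mathcal R_A=\{R\subseteq D^2:\diag R=A\}$. Consider the monotonic maps $Y:\mathcal R_A\to\B$ with $Y(A\times D)\ne Y(D\times A)$. Let $\kappa_A$ be the least total capacity of arcs inside $\mathcal R_A$ that such a map cuts. If $A$ contains exactly one of $a$ and $b$, the restriction of $Z^{(a,b)}$ is such a map. The classes $\mathcal R_A$ are disjoint, so by \eqref{eq.C} the sum of $\kappa_A$ over these sets $A$ is at most $\gamma$. Averaging over $a\ne b$ gives
\begin{equation}\label{eq.avg}
\gamma\ge\frac{2}{L(L-1)}\sum_A\kappa_A\,|A|\,(L-|A|).
\end{equation}

Let the $1$-states $\zeta\ge\zeta'$ differ only at $A$. Define $Z(R)=\zeta(\diag R)$ outside $\mathcal R_A$, and let $Z$ be an optimal $Y$ on $\mathcal R_A$. Both states are $0$ on proper subsets of $A$ and $1$ on proper supersets. So $Z$ is a state and, by Lemma~\ref{lem.det}, it cuts only arcs inside $\mathcal R_A$. Its cost is $\kappa_A$, and its marginals are $\zeta$ and $\zeta'$ in some order. By \eqref{eq.S}, these are decoded differently with probability at most $\kappa_A$. In particular,
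\begin{equation}\label{eq.jump}
\sum_{a\in A}\big(\bar\delta_a(\zeta)-\bar\delta_a(\zeta')\big)\le\kappa_A .
\end{equation}

\paragraph{Integration over the simplex:}
Let $X_a$, $a\in D$, be independent exponential variables of mean $1$. Put $T=\sum_aX_a$ and $y(A)=\sum_{a\in A}X_a/T$. For $0<\xi<1$, the map $\zeta_\xi(A)=\mathbf 1\{y(A)\ge\xi\}$ is a $1$-state. Define
\[
\Psi_a(X)=\int_0^16\xi(1-\xi)\,\bar\delta_a(\zeta_\xi)\,d\xi .
\]
Then $\sum_a\Psi_a=1$. With the other coordinates fixed and positive, $\Psi_a$ is bounded and Lipschitz in $X_a$. It vanishes at $X_a=0$, by the paragraph on unary terms. Integration by parts against $e^{-X_a}$ gives $\E\Psi_a=\E\,\partial\Psi_a/\partial X_a$.

Almost surely the numbers $y(A)$ are distinct. Then the states just below and just above the threshold $\xi=y(A)$ differ only at $A$. Let $\Delta_{a,A}$ be the value of $\bar\delta_a$ on the first state minus its value on the second. Differentiation gives
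\[
\frac{\partial\Psi_a}{\partial X_a}=\sum_{\emptyset\ne A\subsetneq D}6\,y(A)(1-y(A))\,\Delta_{a,A}\,\frac{\mathbf 1\{a\in A\}-y(A)}{T}.
\]
Sum over $a$, and use $\sum_a\Delta_{a,A}=0$ together with \eqref{eq.jump}. We obtain
\[
1\le\sum_A\kappa_A\ \E\,\frac{6\,y(A)(1-y(A))}{T}.
\]
The sum $T$ is independent of $y$, and $\E(1/T)=1/(L-1)$. The variable $y(A)$ has the beta distribution with parameters $|A|$ and $L-|A|$, so $\E\,y(A)(1-y(A))=|A|(L-|A|)/(L(L+1))$. Therefore
\[
\sum_A\kappa_A\,|A|\,(L-|A|)\ge\frac{(L-1)L(L+1)}6 .
\]
With \eqref{eq.avg}, this gives $\gamma\ge(L+1)/3$.\qed
\end{proof}

\section{Discussion and open problems}

Among weight-linear networks with at most $\exp(n^{1/10})$ nodes, the best asymptotic guarantee for a template is attained by a gadget of constant size. Table~\ref{tb.sum} compares the two ratios that we computed with those of methods outside this model. The gap for $f_*$ shows that the obstruction is not computational hardness, since these energies can be minimized exactly in polynomial time.

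\begin{table}
\centering
\begin{tabular}{lcc}
\hline
Energy & \quad Best weight-linear cut\quad & \quad Other methods\\
\hline
Unary, Ising and $f_*$ terms & $6/5$ & $1$ \cite{tz,axiotis}\\
Potts model with $L$ labels & $(L+1)/3$ & at most $2$ \cite{bvz,kt}\\
\hline
\end{tabular}
\caption{Approximation ratios. The middle column is optimal, as $n\to\infty$, among weight-linear reductions with at most $\exp(n^{1/10})$ nodes.}
\label{tb.sum}
\end{table}

Three questions remain. First, we have not optimized the exponent $1/10$. Size $L^n+1$ always suffices, and we do not know whether beating the best gadget requires $2^{\Omega(n)}$ nodes. Second, our proof uses all tuples of variables, and the optimal ratios on a fixed image grid may be different. Third, one may allow a bounded number of rounds, in which each network depends on the earlier cuts. It would be interesting to know how many rounds are needed to bring the Potts ratio down from $(L+1)/3$ to a constant.

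\begin{thebibliography}{99}
\small
\bibitem{axiotis} K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. ICML, 2021.
\bibitem{billionnet} A. Billionnet, M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. Discrete Applied Mathematics 12, 1985.
\bibitem{bvz} Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. IEEE TPAMI 23, 2001.
\bibitem{ckr} G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
\bibitem{clrs} S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. FOCS, 2013.
\bibitem{ccj} D. A. Cohen, M. C. Cooper, P. G. Jeavons. An algebraic characterisation of complexity for valued constraints. CP, 2006.
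\bibitem{frt} J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC, 2003.
\bibitem{fv} T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. SIAM Journal on Computing 28, 1998.
\bibitem{fp} S. Fiorini, K. Pashkovich. Uncapacitated flow-based extended formulations. arXiv:1306.3119.
\bibitem{gss} L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. Theoretical Computer Science 21, 1982.
\bibitem{hammer} P. L. Hammer. Some network flow problems solved with pseudo-Boolean programming. Operations Research 13, 1965.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
\bibitem{ishikawa} H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI 25, 2003.
\bibitem{iwamasa} Y. Iwamasa. On a general framework for network representability in discrete optimization. arXiv:1609.03137.
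\bibitem{kt} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. Journal of the ACM 49, 2002.
\bibitem{kz} V. Kolmogorov, R. Zabih. What energy functions can be minimized via graph cuts? IEEE TPAMI 26, 2004.
\bibitem{kmr} P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC, 2017.
\bibitem{ln} J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. Inventiones Mathematicae 160, 2005.
\bibitem{mv} M. Mirzakhani, J. Vondr\'ak. Sperner's colorings and optimal partitioning of the simplex. In: A Journey Through Discrete Mathematics, Springer, 2017.
\bibitem{rrlt} S. Ramalingam, C. Russell, L. Ladick\'y, P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. arXiv:1109.2304.
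\bibitem{tz} J. Thapper, S. \v Zivn\'y. The power of linear programming for valued CSPs. FOCS, 2012.
\bibitem{tssw} L. Trevisan, G. B. Sorkin, M. Sudan, D. P. Williamson. Gadgets, approximation, and linear programming. SIAM Journal on Computing 29, 2000.
\bibitem{zcj} S. \v Zivn\'y, D. A. Cohen, P. G. Jeavons. The expressive power of binary submodular functions. Discrete Applied Mathematics 157, 2009. arXiv:0811.1885.
\end{thebibliography}

\end{document}
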